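# A short proof of the chi-square limit for a local test of diffusion anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Zhang, Alexander and Davidson (2013) test for anisotropy in diffusion tensor imaging (DTI) by pooling ordered eigenvalues over neighboring voxels. Their statistic is centered by a median and scaled by a covariance matrix, both computed over the brain, and their main theorem gives it a $\chi^2$ null limit. We derive this limit from one law of large numbers, which treats the median and the covariance together. The regularity conditions are stated explicitly. They require only four moments and allow overlapping neighborhoods and an estimated set of isotropic voxels. We also show that the condition on this estimated set cannot be omitted.

## 1. Introduction

DTI attaches to each voxel of the brain a $3\times3$ matrix that describes the motion of water there. Unequal eigenvalues point to the presence of fibers. Noise separates the sorted eigenvalue estimates even when the true values coincide, and a test of isotropy must allow for this bias.

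Two kinds of calibration are available. The first works within one voxel and lets the tensor estimate become increasingly precise [Zhu et al. (2007), Gasbarra, Pajevic and Basser (2017)]. The second learns the null distribution from other voxels, as in the empirical null method [Efron (2004), Schwartzman, Dougherty and Taylor (2008)]. The statistic $\mathbb K$ of Yu et al. (2013) is of the second kind. Their Theorem 1 states that $\mathbb K$ is asymptotically $\chi^2$ at an isotropic voxel as the neighborhood grows. The only earlier proof we know of is in their supplement.

This paper gives a short proof of that limit. Like Yu et al., we write the local statistic as a function of sample moments. We then observe that this function grows at most linearly wherever its denominator is not small. The central limit theorem therefore supplies uniform integrability as well as normality, and Chebyshev's inequality handles both brain-wide estimators. No expansion of moments or quantiles is needed, nor any rate of normal approximation.

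One qualification is needed. Yu et al. state their hypotheses, called Condition A, only in the supplement, which was not available to us. We prove their full conclusion, for every admissible contrast matrix, under Condition B of Appendix A.1. We have not verified that Condition A implies Condition B, and we have not compared the two proofs line by line.

Section 2 records two standard tools. Sections 3 and 4 describe the model and the statistic. Section 5 states the results, and Section 6 discusses their scope. The conditions and all proofs are in the Appendix.

## 2. Background

Besides the classical limit theorems, the delta method and Slutsky's lemma, we use two facts.

**(F1)** If nonnegative integrable variables $Y_n$ converge in law to $Y$ and $EY_n\to EY<\infty$, then $\{Y_n\}$ is uniformly integrable [Billingsley (1999), Theorem 3.6].

**(F2)** If $|Y|,|Y'|\le b$ and $|P(F\cap F')-P(F)P(F')|\le d$ for all $F\in\sigma(Y)$ and $F'\in\sigma(Y')$, then $|\operatorname{cov}(Y,Y')|\le4b^2d$ [Hall and Heyde (1980), Theorem A.5].

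Throughout, $\mathrm I(\cdot)$ is an indicator, and $C$ denotes constants that do not depend on $n$.

## 3. Statistical model for neighboring eigenvalues

Each voxel $v$ has $n$ neighbors. Their eigenvalue estimates follow the additive model of Yu et al. (2013),

$$
\lambda_{j,k}=\lambda^*_{(k)}+\beta_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,2,3, \tag{3.1}
$$

where the argument $v$ is suppressed. Only the sorted values $\lambda_{j,(3)}\ge\lambda_{j,(2)}\ge\lambda_{j,(1)}$ are observed. Let $\mathcal V_0$ be the set of voxels satisfying

$$
H_0:\ \lambda^*_{(3)}=\lambda^*_{(2)}=\lambda^*_{(1)},
$$

and let $m=|\mathcal V_0|$, which depends on $n$.

Write $\boldsymbol\lambda_j=(\lambda_{j,(3)},\lambda_{j,(2)},\lambda_{j,(1)})^T$. Subtract from each entry the average of the three, and call the resulting vector $X_j$. Under $H_0$, both $\lambda^*_{(k)}$ and $\beta_j$ cancel, so $X_j$ is the sorted and centered $j$th error triple. Put

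$$
\bar X=\frac1n\sum_{j=1}^nX_j,\qquad Q=\frac1n\sum_{j=1}^n|X_j|^2,\qquad R=Q-|\bar X|^2=\frac1n\sum_{j=1}^n|X_j-\bar X|^2 .
$$

## 4. Local test statistic

### 4.1. Definition

Let $A$ be a $\mu\times3$ matrix of rank $\mu$ whose rows sum to zero, and let $\bar{\boldsymbol\lambda}$ be the average of the $\boldsymbol\lambda_j$. In our notation, the average within-voxel variance is $\overline{S^2}=Q/2$, and the residual mean square is $\mathrm{MSE}=nR/\{2(n-1)\}$. Equation (4.4) of Yu et al. (2013) defines

$$
\mathbf U_n=A\bar{\boldsymbol\lambda}\,\bigl(\overline{S^2}/\mathrm{MSE}\bigr)^{1/2},\qquad
\mathbb K=n(\mathbf U_n-\widehat{\boldsymbol\theta})^T\widehat\Sigma^{-1}(\mathbf U_n-\widehat{\boldsymbol\theta}). \tag{4.1}
$$

Here $\widehat{\boldsymbol\theta}$ is the sample median of $\mathbf U_n$, taken coordinatewise, and $\widehat\Sigma$ is the sample covariance of $\sqrt n\,\mathbf U_n$. Both are computed over an estimate $\widehat{\mathcal V}_0$ of $\mathcal V_0$. We set $\mathbf U_n$ or $\mathbb K$ to zero whenever its formula is undefined.

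### 4.2. Reduction to sample moments

Let $W_j=(X_j,|X_j|^2)$, so that $\bar W=(\bar X,Q)$. Define

$$
g(x,y)=Ax\left(\frac{y}{y-|x|^2}\right)^{1/2}\quad\text{for }y>|x|^2,
$$

and $g=0$ elsewhere. Since $A\bar{\boldsymbol\lambda}=A\bar X$, we have $\mathbf U_n=(1-1/n)^{1/2}g(\bar W)$. With moments taken under $H_0$, put

$$
w=EW_1,\qquad \Sigma=g'(w)\operatorname{cov}(W_1)g'(w)^T,\qquad Z_v=\sqrt n\,\{g(\bar W(v))-g(w)\}.
$$

The derivative exists when $X_1$ is not constant, because then $E|X_1|^2>|EX_1|^2$.

A common shift and positive rescaling of the vectors $\mathbf U_n(v)$ leaves $\mathbb K$ unchanged. Hence

$$
\mathbb K(v)=(Z_v-\widehat a)^T\,\widehat\Gamma^{-1}(Z_v-\widehat a), \tag{4.2}
$$

where $\widehat a$ and $\widehat\Gamma$ are the sample median and covariance of $\{Z_u:u\in\widehat{\mathcal V}_0\}$.

## 5. Theoretical properties

**Theorem 1.** *Let model (3.1) and Condition B hold. At any voxel $v\in\mathcal V_0$, as $n\to\infty$,*

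$$
\mathbb K(v)\xrightarrow{\mathcal L}\chi^2_\mu .
$$

The proof, in Appendix A.2, shows that averages of $f(Z_u)$ over $\widehat{\mathcal V}_0$ tend to Gaussian expectations when $f$ grows at most quadratically. Indicators of half-spaces then give $\widehat a\to0$, and polynomials give $\widehat\Gamma\to\Sigma$. The use of this class of functions is borrowed from the theory of the Mallows metric [Bickel and Freedman (1981), Section 8].

Condition B requires $\widehat{\mathcal V}_0$ to be consistent. One might hope to avoid this by using the trimming iteration of Yu et al., which runs as follows. Fix $\alpha\in(0,1)$, let $q$ be the $(1-\alpha)$ quantile of $\chi^2_\mu$, and let $c=\mu^{-1}E\{\chi_\mu^2\,\mathrm I(\chi^2_\mu<q)\}$. The set $\widehat{\mathcal V}_{0,0}$ contains all voxels, and

$$
\widehat{\mathcal V}_{0,s+1}=\{v:c\,\mathbb K_s(v)<q\},
$$

where $\mathbb K_s$ is (4.1) computed from $\widehat{\mathcal V}_{0,s}$. With $\alpha$ fixed, this does not in general give an exact $\chi^2$ limit.

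**Proposition 1.** *Suppose that all voxels are isotropic, $A=(1,0,-1)$, and B1–B3 hold. For fixed $\alpha$ and any indices $s=s_n\ge1$, possibly data dependent, neither $\mathbb K_s(v)$ nor $c\,\mathbb K_s(v)$ converges in law to $\chi_1^2$.*

This contrast is admissible because the true eigenvalues are ordered, and the example includes independent Gaussian errors. Any version of Theorem 1 must therefore exclude it, which we do through B4. The proposition is not used in the proof of the theorem.

## 6. Discussion

The bias from sorting never has to be calculated. It enters through $g(w)$, which is common to all isotropic voxels and cancels in (4.2). The three errors within a voxel may be dependent, skewed and unequal in variance. The fourth moments used for the covariance estimator are those already needed for the central limit theorem for $Q$.

Condition B concerns the neighborhoods and the reference set actually used. We do not claim that the adaptive neighborhood rule of Yu et al. preserves it. The effect in Proposition 1 is the familiar shrinkage of variance under trimming [Tallis (1963), Lopuhaä (1999)]. It concerns the exact limit and does not contradict a good approximation when $\alpha$ is small.

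## Appendix: Conditions and proofs

### A.1. Condition B

**B1.** For each $v\in\mathcal V_0$, the $n$ error triples are i.i.d. Their law does not depend on $v$ or $n$ and has finite fourth moments. Moreover, $X_1$ is not constant and $\Sigma$ is nonsingular.

**B2.** We have $m^{-2}\sum_{u,v\in\mathcal V_0}d(u,v)\to0$, where $d(u,v)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(Z_u)$ and $F'\in\sigma(Z_v)$. Also, $m\to\infty$.

**B3.** Either (i) $\log m=o(n)$, or (ii) under $H_0$, $E|X_1-X_2|^{-2\delta}<\infty$ for some $\delta>0$.

**B4.** We have $|\widehat{\mathcal V}_0\,\triangle\,\mathcal V_0|=o_P(m)$ and $\sum_{v\in\widehat{\mathcal V}_0\setminus\mathcal V_0}|Z_v|^2=o_P(m)$.

**Remark 1.** These conditions can be checked as follows.

- The nondegeneracy in B1 holds if the error triple has a density. For $b\ne0$, the variable $b^Tg'(w)W_1$ is a polynomial in $X_1$. It has a nonzero $|X_1|^2$ term if $b^TAEX_1\ne0$, and otherwise it is a positive multiple of $b^TAX_1$. In both cases it is nonconstant on the plane of vectors with sum zero, where $X_1$ has a density.
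- Suppose that errors at distinct voxels are independent and that each neighborhood is nonrandom and lies in a cube of $O(n)$ voxels around its center. For each $v$, only $O(n)$ of the $d(u,v)$ are then nonzero, so $n/m\to0$ implies B2.
- B3(ii) holds with $\delta=1/2$ if $X_1$ has a bounded density on that plane. It places no upper bound on $m$.
- B4 holds if $P(\widehat{\mathcal V}_0=\mathcal V_0)\to1$. It also allows $o_P(m)$ omissions, together with $o_P(m/n)$ false inclusions at which $\mathbf U_n$ is uniformly bounded. The set $\widehat{\mathcal V}_0$ may depend on the data in any way.

### A.2. Proof of Theorem 1

Let $Z\sim N(0,\Sigma)$. By B1, the law of $(Z_v,R(v))$ is the same for all $v\in\mathcal V_0$.

**Step 1: One voxel.** *For $v\in\mathcal V_0$, $Z_v\to Z$ in law. For every $t>0$, the variables $|Z_v|^2\,\mathrm I(R\ge t)$ are uniformly integrable in $n$.*

The first claim is the central limit theorem followed by the delta method. For the second, on the set $\{y-|x|^2\ge t\}$ we have $|x|\le\sqrt y$, and hence

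$$
|g(x,y)|\le\|A\|\,y/\sqrt t .
$$

It follows that $|g(x,y)-g(w)|\le C|(x,y)-w|$ on this set: use differentiability near $w$, and the linear bound away from $w$. Thus

$$
|Z_v|^2\,\mathrm I(R\ge t)\le Cn|\bar W-w|^2 .
$$

The variable $n|\bar W-w|^2$ converges in law. Both it and its limit have mean $\operatorname{trace}\operatorname{cov}(W_1)$, so (F1) applies.

**Step 2: Small denominators.** *For some $t>0$,*

$$
\sum_{v\in\mathcal V_0}|Z_v|^2\,\mathrm I\{R(v)<t\}=o_P(m). \tag{A.1}
$$

Let $n\ge6$ and $p=\lfloor(n-1)/2\rfloor\ge n/3$. The variables $D_i=|X_{2i}-X_{2i-1}|^2/2$, $i\le p$, are i.i.d. and independent of $X_n$. Since $D_i\le|X_{2i}-\bar X|^2+|X_{2i-1}-\bar X|^2$,

$$
R\ \ge\ \frac1{3p}\sum_{i=1}^pD_i\ \ge\ \frac13\prod_{i=1}^pD_i^{1/p}. \tag{A.2}
$$

Under B3(i), Markov's inequality gives $P(R<t)\le(e^{3t}Ee^{-D_1})^p$. As $X_1$ is not constant, $Ee^{-D_1}<1$, so this bound decays exponentially for small $t$. By the union bound, the sum in (A.1) is zero with probability tending to one.

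Under B3(ii), let $n$ be so large that $\delta p\ge1$. On $\{R<t\}$, the inequality $|X_n-\bar X|^2\le nR$ and (A.2) give

$$
Q=R+|\bar X|^2\le2|X_n|^2+3nt,\qquad 1<\frac tR\le\Bigl(\frac tR\Bigr)^{\delta p}\le\prod_{i=1}^p\Bigl(\frac{3t}{D_i}\Bigr)^{\delta}.
$$

Also $|Z_v|^2\le Cn(1+Q^2/R)$. By independence and $E|X_n|^4<\infty$,

$$
E\{|Z_v|^2\,\mathrm I(R<t)\}\le Cn^3\{(3t)^\delta ED_1^{-\delta}\}^p .
$$

This tends to zero for small $t$, and Markov's inequality gives (A.1).

**Step 3: Averaging over the brain.** *If $f$ is Borel, continuous almost everywhere, and $|f(z)|\le1+|z|^2$, then*

$$
\frac1{|\widehat{\mathcal V}_0|}\sum_{v\in\widehat{\mathcal V}_0}f(Z_v)\xrightarrow{\mathcal P}Ef(Z). \tag{A.3}
$$

By B4, we may replace the denominator by $m$. Suppose first that $f$ is bounded. Its average over $\mathcal V_0$ has mean tending to $Ef(Z)$ by Step 1, and variance tending to zero by (F2) and B2. Passing to $\widehat{\mathcal V}_0$ changes only $o_P(m)$ bounded terms, so (A.3) holds.

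For general $f$, apply the bounded case to $f(z)\mathrm I(|z|\le L)$, where $L\ge1$. By (A.1) and B4, this truncation changes the average by at most

$$
\frac2m\sum_{v\in\mathcal V_0}|Z_v|^2\,\mathrm I\{|Z_v|>L,\ R(v)\ge t\}+o_P(1).
$$

By Step 1, the expectation of the first term tends to zero as $L\to\infty$, uniformly in $n$. Since also $E\{f(Z)\mathrm I(|Z|\le L)\}\to Ef(Z)$, letting $n\to\infty$ and then $L\to\infty$ proves (A.3).

**Conclusion.** For $\eta>0$, apply (A.3) to $\mathrm I(z_l\ge\eta)$ and $\mathrm I(z_l\le-\eta)$. Both limits are below $1/2$, so $|\widehat a_l|\le\eta$ with probability tending to one. Thus $\widehat a\to0$ in probability. Applying (A.3) to $z_l$ and $z_lz_{l'}$ gives $\widehat\Gamma\to\Sigma$ in probability. By (4.2) and Slutsky's lemma,

$$
\mathbb K(v)\xrightarrow{\mathcal L}Z^T\Sigma^{-1}Z\sim\chi^2_\mu.\qquad\square
$$

### A.3. Proof of Proposition 1

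Here $\mu=1$, and we rescale so that $\Sigma=1$. For $a\in\mathbb R$ and $\gamma>0$, let

$$
J(a,\gamma)=\{z:(z-a)^2<q\gamma/c\}.
$$

Let $T_n(a,\gamma)$ be the sample median and variance of those $Z_u$ that lie in this interval. Let $T(a,\gamma)$ be the median and variance of $Z$ conditioned to lie in it. The sample median and variance over $\widehat{\mathcal V}_{0,s}$ then satisfy

$$
(\widehat a_{s+1},\widehat\Gamma_{s+1})=T_n(\widehat a_s,\widehat\Gamma_s).
$$

Apply (A.3), over all of $\mathcal V_0$, to $z^i\mathrm I(z<x)$ for $i=0,1,2$. Each average is a difference of monotone functions of $x$ with continuous limits, so the convergence is locally uniform in $x$. The normal density is bounded below on compact sets. Hence $T_n\to T$ in probability, uniformly on compact subsets of $\mathbb R\times(0,\infty)$.

The map $T$ is continuous, and $T(0,\gamma)=(0,h(\gamma))$, where $h(\gamma)=E(Z^2\mid Z^2<q\gamma/c)$ is strictly increasing. We have $c<1$, $h(c)=c/(1-\alpha)$ and $h(1)<1$. We can therefore choose $\gamma_\pm$ with

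$$
c<\gamma_-<h(c)<h(1)<\gamma_+<1 ,
$$

and $h$ maps $[\gamma_-,\gamma_+]$ into its interior. For $a\ne0$, the first coordinate of $T(a,\gamma)$ lies strictly between $0$ and $a$, because the normal density is symmetric and strictly decreasing in $|z|$. Consequently, for every small $\eta>0$, $T$ maps the compact box

$$
B=[-\eta,\eta]\times[\gamma_-,\gamma_+]
$$

into its interior. With probability tending to one, $T_n$ then maps $B$ into itself.

By Appendix A.2, $(\widehat a_0,\widehat\Gamma_0)\to(0,1)$ in probability. Hence $(\widehat a_1,\widehat\Gamma_1)\to(0,h(1))$, an interior point of $B$. With probability tending to one, all iterates with $s\ge1$ therefore lie in $B$. Since $\eta$ can be arbitrarily small,

$$
\mathbb K_s(v)\ge Z_v^2/\gamma_++o_P(1),\qquad c\,\mathbb K_s(v)\le(c/\gamma_-)Z_v^2+o_P(1).
$$

As $Z_v^2\to\chi^2_1$ in law and $1/\gamma_+>1>c/\gamma_-$, neither statistic has a $\chi^2_1$ limit. $\square$
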